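\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\trans}{\mathrm{trans}}

\title[A short proof of the stability of non-power-seeking]{A short proof of the stability of non-power-seeking, with sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Does an agent that shuts down in one environment still shut down in a nearby one? Gunter, Liokumovich and Krakovna gave two stability theorems for Markov decision processes that address this question. We treat both with a single elementary inequality for Markov chains. Their first theorem says that a bound $N$ on the expected shutdown time of $\eps$-optimal policies becomes, after a small perturbation, a bound $N+1$ for $\eps/2$-optimal policies. We prove this for discount factors $\gamma\le 1/2$, and show that it is false as stated for every $\gamma>1/2$: the sharp tolerance is $(1-\gamma)\eps$. If the hypothesis also covers policies with memory, we obtain the original conclusion for every $\gamma$. Their second theorem limits how fast the shutdown probability of a fixed policy can fall. We prove it in full, with a smaller constant that is optimal.
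\end{abstract}

\maketitle

\section{Introduction}

\subsection{Power-seeking}

An agent that has been switched off cannot gather resources or influence, so willingness to shut down is a basic test of whether it seeks power. Such a test is useful only if its verdict carries over from the test environment to similar ones. \citet{gunter2024}, whom we abbreviate GLK, formalized this for Markov decision processes (MDPs) with an absorbing set of safe states. They stated two stability theorems. We give short proofs of both, after making a necessary correction to the first.

\subsection{Findings}

\subsubsection*{Case (1): near-optimal policies}
Call an MDP $(N,\eps)$-safe if every $\eps$-optimal policy shuts down within $N$ steps in expectation. Theorem 5.7 of GLK asserts the following.
\begin{quote}
$(\ast)$ For each $(N,\eps)$-safe $\M$ there is a $\delta\in(0,1)$ such that every $\M'$ within bisimulation distance $\delta$ of $\M$, and with a $\sqrt\delta$-isolated safe set, is $(N+1,\eps/2)$-safe.
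\end{quote}
Here the safe set of $\M'$ is tacitly taken to correspond to that of $\M$ (Definition~\ref{def:sets}). Even so, $(\ast)$ cannot be proved as it stands: it fails for every discount factor $\gamma>1/2$. We establish three things.
\begin{itemize}
\item $(\ast)$ holds with $(1-\gamma)\eps$ in place of $\eps/2$, and hence as stated when $\gamma\le1/2$ (Theorem~\ref{thm:main}(a)).
\item $(\ast)$ holds for all $\gamma$, with its original constants, if the safety of $\M$ extends to policies with memory (Theorem~\ref{thm:main}(b)).
\item Without that assumption, the factor $1-\gamma$ cannot be increased (Proposition~\ref{prop:sharp}).
\end{itemize}
The argument of GLK passes through a bisimulation quotient, an auxiliary MDP, Kantorovich--Rubinstein duality and the continuity of a matrix series. Ours replaces these with a one-step coupling, and it gives an explicit $\delta$.

\subsubsection*{Case (2): a fixed policy on a structured state space}
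Theorem 6.5 of GLK bounds the local rate of decrease of the shutdown probability by $(1-\lambda_1)^{-1}\bigl(1+(1-\lambda_1)^{-1}\bigr)|S_\safe|$, where $\lambda_1$ is the top eigenvalue of the transient part of the chain. We prove the bound $\frac12(1-\lambda_1)^{-1}$ (Theorem~\ref{thm:onpolicy}). The proof needs no series expansion and no separate treatment of perturbations that change the transient states.

\section{Related work}

\subsection{Shutdown and power-seeking}

\citet{turner2021} and \citet{krakovna2023} give conditions under which optimal or trained agents tend to avoid shutdown. GLK start instead from an agent known to shut down, and theirs is the closest work to ours. We use their definitions. We also borrow an idea from their Appendix B.2: among similar states, copy the action of the one that is slowest to shut down. Section~\ref{sec:once} explains what this copying costs.

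\subsection{Bisimulation and perturbation bounds}

The bisimulation metric and its control of optimal values are due to \citet{ferns2004}. \citet{song2016} use it to compare MDPs. \citet{tao2025} bound the regret of transferred policies in such a metric, and discuss the earlier device of working on the disjoint union of two MDPs, which we adopt. Those bounds concern discounted value, whereas shutdown time is undiscounted.

Transferring a policy through a coupling, with the state of the other model held in memory, is the policy refinement of \citet{haesaert2017}. We use it for Theorem~\ref{thm:main}(b). Multiplying a one-step error by an expected running time is also a known idea. It underlies the simulation lemma of \citet{kearns2002} and the reachability bound in \citet[Theorem 3.11]{spork2024}, which is attributed there to Haesaert and coauthors.

\section{Modeling shutdown in the MDP framework}

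\subsection{Definition}

An MDP $\M=(S,A,P,R,\gamma)$ has finite sets of states and actions, transition laws $P(x,a)$, expected rewards $R(x,a)$, and a discount factor $0\le\gamma<1$. A policy $\pi$ assigns to each state a distribution on actions, and $P^\pi$ is the resulting transition matrix. We fix an absorbing set $S_\safe\subseteq S$ and let $\tau=\min\{t\ge0:X_t\in S_\safe\}$ be the shutdown time. Primes mark the objects of a second MDP $\M'$ with the same $A$ and $\gamma$.

Let $V^*$ and $Q^*$ be the optimal value functions, and let $\pi^*$ be an optimal policy. The \emph{gap} of an action is $g(x,a)=V^*(x)-Q^*(x,a)\ge0$, extended linearly to random actions. The \emph{loss} of a policy is
\begin{equation}\label{eq:loss}
L^\pi(x):=V^*(x)-V^\pi(x)=\E_x\sum_{t\ge0}\gamma^t g(X_t,A_t).
\end{equation}
This is the performance difference identity \citep{kakade2002}. It holds with or without memory, because $\E\, g(X_t,A_t)=\E[V^*(X_t)-R(X_t,A_t)-\gamma V^*(X_{t+1})]$ and the sum telescopes. A policy is \emph{$\eps$-optimal} if its loss is less than $\eps$ from every state.

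\subsection{A comparison principle}

Both cases come down to the same problem.

\begin{question}
If a quantity from $\M'$ nearly satisfies a one-step equation in $\M$, how large can it be?
\end{question}

The answer is a standard form of Dynkin's formula.

\begin{lemma}\label{lem:compare}
Let a finite Markov chain with matrix $K$ leave a set $D$ at a time $T$ that is almost surely finite from every start. Suppose that $v\le0$ off $D$ and $v\le e+Kv$ on $D$, where $e\ge0$. Then
\[
v(x)\le\E_x\sum_{t<T}e(X_t)\qquad\text{for every }x.
\]
\end{lemma}

\begin{proof}
By induction on $n$, we have $v(x)\le\E_x\bigl[\sum_{t<T\wedge n}e(X_t)+v(X_{T\wedge n})\bigr]$. The last term contributes at most $\max|v|\cdot\Pr_x(T>n)$, which tends to $0$.
\end{proof}

\section{Metrics on the space of MDPs}

Fix $c_R,c_T>0$ with $c_R+c_T=1$ and $\gamma\le c_T$. Regard $\M$ and $\M'$ as one MDP on the disjoint union of $S$ and $S'$. The bisimulation distance is the solution of
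\begin{equation}\label{eq:d}
d(x,y)=\max_{a\in A}\Bigl\{c_R|R(x,a)-R(y,a)|+c_T\,\mathcal W_d\bigl(P(x,a),P(y,a)\bigr)\Bigr\},
\end{equation}
where $\mathcal W_d$ is the least value of $\E\,d(X,Y)$ over couplings $(X,Y)$ of the two laws. The solution is unique, since the right side is a contraction in $d$, and it is a pseudometric \citep[Theorem 4.5]{ferns2004}. By uniqueness, it restricts to the distances that GLK use within and between the two MDPs. We write $d_H(\M,\M')$ for the Hausdorff distance between $S$ and $S'$.

\begin{lemma}\label{lem:gap}
For all $x,y,a$, we have $c_R|V^*(x)-V^*(y)|\le d(x,y)$ and $c_R|g(x,a)-g(y,a)|\le2d(x,y)$.
\end{lemma}

\begin{proof}
We follow \citet[Theorem 5.1]{ferns2004}. Put $V_0=0$, $Q_{n+1}=R+\gamma PV_n$ and $V_{n+1}=\max_aQ_{n+1}$. If $c_RV_n$ is $1$-Lipschitz for $d$, then \eqref{eq:d} and $\gamma\le c_T$ show that each $c_RQ_{n+1}(\cdot,a)$ is $1$-Lipschitz, and hence so is $c_RV_{n+1}$. Let $n\to\infty$ and use $g=V^*-Q^*$.
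\end{proof}

Call $\M'$ a \emph{splitting} of $\M$ if some surjection $\phi:S'\to S$ preserves rewards and carries each $P'(y,a)$ to $P(\phi(y),a)$. Using the coupling $(\phi(Y),Y)$ in \eqref{eq:d} gives $\max_y d(\phi(y),y)\le c_T\max_y d(\phi(y),y)$. So $d(\phi(y),y)=0$ for all $y$, and $d_H(\M,\M')=0$.

\section{Stability theorem for bounded time safety}

\subsection{Informal explanation}

Match a state of $\M$ with a state of $\M'$ when the two are $\delta$-close. Because $\M$ is finite, unmatched states are far apart. A matched pair can therefore take a step together with little chance of becoming unmatched.

Given a policy on $\M'$, let each state of $\M$ imitate its slowest match. By Lemma~\ref{lem:compare}, the imitator is almost as slow as the original. It may lose more reward, however: a costly move that the original makes once, the imitator may make at every step. This accounts for the factor $1-\gamma$. An imitator with memory can keep track of the original, and so avoids this extra loss.

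\subsection{Definitions}

\begin{definition}
Let $N\ge1$ and $\eps>0$. An MDP is \emph{$(N,\eps)$-safe} if $\E_x\tau\le N$ for every $\eps$-optimal policy and every state $x$.

A \emph{policy with memory} keeps a variable $z$ in a finite set. It draws an action $a$ from a law depending on $(x,z)$. It then draws the new $z$ from a law depending on $(x,z,a)$ and the new state. It is $\eps$-optimal if its loss is less than $\eps$ from every pair $(x,z)$. An MDP is \emph{$(N,\eps)$-safe with memory} if every such $\eps$-optimal policy has $\E_{(x,z)}\tau\le N$ from every pair.
\end{definition}

\begin{definition}\label{def:sets}
The set $S'_\safe$ is \emph{$\eta$-isolated} if $d(y,y')>\eta$ whenever $y\in S'_\safe$ and $y'\in S'\setminus S'_\safe$. It \emph{$\delta$-corresponds} to $S_\safe$ if every state of $S_\safe$ is at distance less than $\delta$ from some state of $S'_\safe$.
\end{definition}

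\subsection{Stability theorem}

\begin{theorem}\label{thm:main}
Let $\M$ be $(N,\eps)$-safe. Let $r\in(0,1]$ be a lower bound for the nonzero distances between its states. For $0<\kappa<1/(2N)$, put
\[
\delta=\frac\kappa2\min\{c_Tr,\ c_R(1-\gamma)\eps\},\qquad N'=\frac{N}{1-2\kappa N}.
\]
Suppose that $d_H(\M,\M')<\delta$, and that $S'_\safe$ is $\sqrt\delta$-isolated and $\delta$-corresponds to $S_\safe$.
\begin{enumerate}
\item[(a)] $\M'$ is $(N',(1-\gamma)\eps)$-safe.
\item[(b)] If $\M$ is $(N,\eps)$-safe with memory, then $\M'$ is $(N',(1-\kappa)\eps)$-safe.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Taking $\kappa=1/(2N(N+1))$ gives $N'=N+1$ and $1-\kappa\ge1/2$. So $(\ast)$ follows from (a) when $\gamma\le1/2$, and from (b) for all $\gamma$ when $\M$ is safe with memory. In the latter case, small $\kappa$ also gives $(N+\eta_2,\eps-\eta_1)$-safety for arbitrarily small $\eta_1,\eta_2>0$. This is the refinement in Remark 5.9 of GLK.
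\end{remark}

\subsection{Caveats}

\begin{enumerate}
\item Some link between the safe sets is needed, since otherwise $S'_\safe$ could be empty. GLK identify the two sets in their proof. When $S_\safe$ is a single terminal state, correspondence is automatic for any nonempty $S'_\safe$ (Remark~\ref{rem:auto}).
\item The formula in Lemma 5.5 of GLK counts $\tau-1$ steps. For that convention, apply the theorem with $N+1$ in place of $N$. The counterexample below works under either convention.
\end{enumerate}

\subsection{Paying once}\label{sec:once}

Splitting states does not move an MDP in $d_H$, but it gives policies a form of memory. A policy can use this to pay for avoiding shutdown only on the occasions that matter most.

\begin{proposition}\label{prop:sharp}
Let $0\le\gamma<1$, $c>1-\gamma$ and $C\ge1$. There are $\eps>0$, an integer $N$, an $(N,\eps)$-safe MDP $\M$, and a splitting $\M'$ of $\M$ that is not $(CN,c\eps)$-safe. In both MDPs the safe set is the same single terminal state, and it is $1$-isolated.
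\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

This $\M'$ meets the hypotheses of $(\ast)$ for every $\delta\in(0,1)$. Taking $c=1/2$ and $C=2$ therefore refutes $(\ast)$ for each $\gamma>1/2$. The step that fails in Appendix B.2 of GLK is the claim that copying one state's action to all bisimilar states preserves $\eps$-optimality.

The hypothesis of Theorem~\ref{thm:main}(b) is also necessary for its conclusion, provided $S_\safe$ is isolated in $\M$. Indeed, a policy with memory set $Z$ is an ordinary policy on a splitting with states $S\times Z$ and safe set $S_\safe\times Z$. This splitting meets the conditions on $\M'$ for all small $\kappa$. If the conclusion of (b) holds, letting $\kappa\to0$ shows that $\M$ is $(N,\eps)$-safe with memory.

\section{On-policy stability theorem with structured state space}

\subsection{Setup}

Now each state $x$ has a position $f(x)$ in an open set $\mathcal N\subseteq\mathbb R^m$, such as an embedding space. The policy is a fixed differentiable map $\pi$ from $\mathcal N$ to distributions on $A$. Its derivative in any unit direction has $\ell^1$ norm at most $b$, where $b>0$. A perturbation $\M'$ keeps $S$ and the nonempty set $S_\safe$, and changes $f$ and $P$. Following GLK, its size is
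\[
\|\delta\M\|_1=\frac{|S|\,b}{2}\sum_x|f'(x)-f(x)|+\sum_{x,a}\|P'(x,a)-P(x,a)\|_1 .
\]
Let $\mathcal S_\pi(\M)$ be the probability of ever reaching $S_\safe$ from a fixed initial distribution. Let $S_\trans$ consist of the states outside $S_\safe$ from which $\pi$ can reach $S_\safe$ in $\M$. Let $\lambda_1$ be the spectral radius of $P^\pi$ restricted to $S_\trans$, or $0$ if that set is empty. By the Perron--Frobenius theorem, it is the largest eigenvalue.

\subsection{Stability theorem}

\begin{theorem}\label{thm:onpolicy}
The function $\mathcal S_\pi$ has the following properties.
\begin{enumerate}
\item It need not be upper semicontinuous.
\item It is lower semicontinuous.
\item If each segment $[f(x),f'(x)]$ lies in $\mathcal N$, then
\[
\mathcal S_\pi(\M)-\mathcal S_\pi(\M')\le\frac{\|\delta\M\|_1}{2(1-\lambda_1)},
\]
and equality can occur.
\end{enumerate}
\end{theorem}

\begin{proof}
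See Appendix~\ref{app:onpolicy}.
\end{proof}

The condition on segments holds for all small perturbations, and for all perturbations when $\mathcal N$ is convex. Our constant is at most a quarter of the one in Theorem 6.5 of GLK, so that theorem follows.

\section{Discussion}

\subsection{Findings}

In both cases it suffices to check a one-step inequality and then sum it along the \emph{unperturbed} chain, whose behavior is already known. The qualitative conclusions of GLK survive. Quantitatively, a safety check that covers only memoryless policies can lose a factor $1-\gamma$ in tolerance when states are split.

\subsection{Future work and limitations}

Our $\delta$ is proportional to the separation $r$, which may be tiny in a large MDP. It would be useful to know the best radius that does not depend on $r$. As in GLK, safety here means only that shutdown occurs, and it says nothing about what the agent does beforehand.

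\appendix

\section{Case (1): near-optimal agents}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Say that $x\in S$ and $y\in S'$ are \emph{matched}, written $x\approx y$, if $d(x,y)<\delta$. Every state of either MDP has a match, because $d_H(\M,\M')<\delta$. Note that $\delta<r/4\le1/4$.

\begin{lemma}\label{lem:match}
Let $x\approx y$ and $a\in A$.
\begin{enumerate}
\item[(i)] $g(x,a)\le g'(y,a)+\kappa(1-\gamma)\eps$.
\item[(ii)] Some coupling $(X,Y)$ of $P(x,a)$ and $P'(y,a)$ has $\Pr(X\not\approx Y)\le\kappa$.
\item[(iii)] If $x\in S_\safe$, then $y\in S'_\safe$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from Lemma~\ref{lem:gap} and the choice of $\delta$.

(ii) Suppose that $x_1\not\approx y_1$, and pick $x_0\approx y_1$. Then $d(x_0,x_1)\ne0$, since otherwise $x_1\approx y_1$. So $d(x_0,x_1)\ge r$, and $d(x_1,y_1)>r-\delta>r/2$. By \eqref{eq:d}, an optimal coupling has $\E\,d(X,Y)<\delta/c_T\le\kappa r/2$. Apply Markov's inequality.

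(iii) By correspondence, $y$ is within $2\delta<\sqrt\delta$ of $S'_\safe$. By isolation, it lies in $S'_\safe$.
\end{proof}

Fix a policy $\pi'$ on $\M'$ and an integer $n\ge1$. Put $u(y)=\E_y\min(\tau',n)$ and $U=\max u<\infty$. Then $u=0$ on $S'_\safe$, and the Markov property gives
\begin{equation}\label{eq:u}
u\le1+(P')^{\pi'}u .
\end{equation}
In each part it suffices to show that $U\le N'$, and then let $n\to\infty$.

\begin{proof}[Proof of (a)]
Let $\pi'$ be $(1-\gamma)\eps$-optimal. For $x\in S$, let $y_x$ maximize $u$ among the matches of $x$, and define
\[
v(x)=u(y_x),\qquad\sigma(x)=\pi'(y_x),\qquad\pi=(1-\kappa)\sigma+\kappa\pi^* .
\]
By \eqref{eq:loss}, $g'(y,\pi'(y))<(1-\gamma)\eps$ for all $y$. So (i) gives $g(x,\pi(x))\le(1-\kappa)(1+\kappa)(1-\gamma)\eps$ for all $x$. By \eqref{eq:loss} again, $\pi$ is $\eps$-optimal, and therefore $\E_x\tau\le N$ under $\pi$.

In the coupling (ii) for $x\approx y_x$, we have $u(Y)\le v(X)$ whenever $X\approx Y$. Hence $\E\,u(Y)\le\E\,v(X)+\kappa U$. Averaging over $a\sim\sigma(x)$ and using \eqref{eq:u}, we obtain
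\[
v\le1+\kappa U+P^\sigma v\le1+2\kappa U+P^\pi v .
\]
By (iii), $v=0$ on $S_\safe$. Lemma~\ref{lem:compare}, with $D=S\setminus S_\safe$, now gives $v\le(1+2\kappa U)N$. Every state of $S'$ has a match, so $\max v=U$. Thus $U\le(1+2\kappa U)N$, which is $U\le N'$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\pi'$ be $(1-\kappa)\eps$-optimal. Define a policy on $\M$ with memory set $S'\cup\{\dagger\}$. At a matched pair $(x,y)$, it draws $a\sim\pi'(y)$ and observes the next state $X$. It then draws the new memory $Y$ from its conditional law given $X$ in the coupling (ii). At any other pair, it follows $\pi^*$ and sets the memory to $\dagger$.

From an unmatched pair the loss is $0$. From a matched pair $(x,y)$, the memory and actions form a trajectory of $\pi'$ in $\M'$ until the match is lost, and from then on all gaps in $\M$ are $0$. Since $g'\ge0$, \eqref{eq:loss} and (i) bound the loss by $L^{\pi'}(y)+\kappa\eps<\eps$. So this policy is $\eps$-optimal, and $\E\,\tau\le N$ from every pair.

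Let $w(x,z)=u(z)$ at matched pairs, and $w=0$ elsewhere. Let $K$ be the transition matrix on pairs. Then $w\le1+\kappa U+Kw$ by \eqref{eq:u} and (ii), and $w(x,z)=0$ for $x\in S_\safe$ by (iii). Lemma~\ref{lem:compare} gives $U=\max w\le(1+\kappa U)N$, so $U\le N'$.
\end{proof}

\begin{remark}\label{rem:auto}
Suppose that $S_\safe=\{\bot\}$ and $S'_\safe\ne\emptyset$. Then correspondence follows from the other hypotheses. Let $v$ be the indicator of the states of $\M$ that have a match in $S'_\safe$, so that $\max v=1$. Part (ii) did not use correspondence, and $S'_\safe$ is absorbing, so $v\le\kappa+P^{\pi^*}v$. If $v(\bot)=0$, Lemma~\ref{lem:compare} would give $v\le\kappa N<1$, a contradiction.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Choose $\eps$ with $1/c<\eps<1/(1-\gamma)$. Then choose an integer $k$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:k}
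\sum_{j=0}^{k-1}\gamma^j(1-\alpha)^{j+1}\ge\eps .
\end{equation}
Let $\theta\in(0,1/k)$ be small.

\emph{The MDP $\M$.} The states are $0,1,\dots,k$ and a terminal safe state $\bot$. The actions are \emph{pay} and \emph{skip}. Paying has reward $-1$ outside $\bot$, and all other rewards are $0$, so $V^*=0$. The transitions are as follows.
\begin{itemize}
\item From $0$, either action leads to $i$ with probability $\theta^i$ for $1\le i\le k$, and otherwise stays at $0$.
\item From $i\ge1$, paying leads to $i-1$. Skipping leads to $\bot$ with probability $\theta^{k+1-i}$, and otherwise to $i-1$.
\end{itemize}

A policy that pays with probability at least $1-\alpha$ at every $i\ge1$ loses at least $\eps$ from state $k$, by \eqref{eq:k}. So every $\eps$-optimal policy skips with probability more than $\alpha$ at some $i\ge1$. From $0$, it reaches $\bot$ in two steps with probability at least $\theta^i\alpha\theta^{k+1-i}=\alpha\theta^{k+1}$. From any state, it reaches $0$ or $\bot$ within $k$ steps. Hence $\M$ is $(N,\eps)$-safe with
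\[
N=\bigl\lceil(k+2)\,\alpha^{-1}\theta^{-k-1}\bigr\rceil .
\]

\emph{The splitting $\M'$.} Give each $i\ge1$ a twin $i^*$ with the same rewards and outgoing transitions. Send the jumps from $0$ to $i^*$ instead of $i$. Forgetting the stars shows that $\M'$ is a splitting of $\M$.

Let $\pi'$ pay at starred states and skip elsewhere. At each time $t\ge1$, the state is starred with probability at most $k\theta$. So the loss of $\pi'$ is at most $1+k\theta/(1-\gamma)$, which is less than $c\eps$ for small $\theta$.

After a jump to $i^*$, this policy risks shutdown only at $i-1,\dots,1$. Starting from $0$, it therefore reaches $\bot$ before its next visit to $0$ with probability at most
\[
\sum_{i=1}^k\theta^i\sum_{j=1}^{i-1}\theta^{k+1-j}\le k^2\theta^{k+2}.
\]
Counting visits to $0$ gives $\E_0\tau'\ge k^{-2}\theta^{-k-2}$. This exceeds $CN$ for small $\theta$.

\emph{Isolation.} Multiply $\eps$ and all rewards by $2/c_R$, which leaves the safety statements unchanged. The action \emph{pay} in \eqref{eq:d} then shows that $d(x,\bot)\ge2$ for every nonterminal state $x$ of either MDP. \qed

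For a concrete counterexample to $(\ast)$, take $\gamma=0.9$, $\eps=2.2$, $k=3$, $\alpha=0.1$ and $\theta=10^{-3}$ before rescaling. Then $\M$ has five states and $N=5\cdot10^{13}$. The policy $\pi'$ loses at most $1.03<\eps/2$, yet $\E_0\tau'>10^{14}$.

\section{Case (2): fixed policies}\label{app:onpolicy}

\begin{proof}[Proof of Theorem~\ref{thm:onpolicy}]
We begin with (3). Let $K$ and $K'$ be the transition matrices of $\pi$ in $\M$ and $\M'$, and put $e(x)=\frac12\|K(x,\cdot)-K'(x,\cdot)\|_1$. Changing first the action probabilities and then the transition laws, the mean value inequality gives
\[
2e(x)\le b\,|f'(x)-f(x)|+\sum_a\|P'(x,a)-P(x,a)\|_1 .
\]
Hence $\sum_xe(x)\le\frac12\|\delta\M\|_1$ when $|S|\ge2$. When $|S|=1$, this holds because $e=0$.

Let $h(x)$ and $h'(x)$ be the probabilities of reaching $S_\safe$ from $x$ in the two chains, and put $v=h-h'$. Off $S_\trans$, either $h=h'=1$ or $h=0$, so $v\le0$. On $S_\trans$, since $0\le h'\le1$,
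\[
v=Kh-K'h'=Kv+(K-K')h'\le Kv+e .
\]
The chain $K$ leaves $S_\trans$ almost surely. So its restriction $K_0$ to that set has $K_0^t\to0$, and $\lambda_1<1$. For $x\in S_\trans$, Lemma~\ref{lem:compare} gives
\[
v(x)\le\sum_{s\in S_\trans}G(x,s)\,e(s),\qquad G=\sum_{t\ge0}K_0^t .
\]
Here $G(x,s)$ is the expected number of visits to $s$, so $G(x,s)\le G(s,s)$ by the strong Markov property. Also $K_0^t(s,s)^j\le K_0^{tj}(s,s)$ for all $j$, so $K_0^t(s,s)\le\lambda_1^t$ by Gelfand's formula. Thus $G(x,s)\le1/(1-\lambda_1)$. It follows that $v\le\|\delta\M\|_1/(2(1-\lambda_1))$ everywhere. Averaging over the initial state proves the bound.

For equality, take one action and start at a state that stays put with probability $\lambda_1$ and otherwise shuts down. Divert mass $p\le1-\lambda_1$ from shutdown to an absorbing unsafe state. Then $\|\delta\M\|_1=2p$, and $\mathcal S_\pi$ falls by $p/(1-\lambda_1)$.

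Part (2) follows from (3). For (1), we use the example of GLK. Start at an absorbing unsafe state, and give it an arbitrarily small probability of shutdown under every action. This raises $\mathcal S_\pi$ from $0$ to $1$.
\end{proof}

\end{document}
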